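# The Sensor Range of Communicationless Collision Avoidance in Free 3D Space: Nearly Linear in Speed Despite Measurement Errors, Quadratic for Tight Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contingency Model-based Control (CMC) keeps a swarm of double integrators collision-free without communication if each agent senses about two braking distances, $\bar v^2/\bar a$. This paper shows how far that range can be reduced in obstacle-free three-dimensional space, for agents that share a clock and a coordinate frame and know their own state exactly. For sufficiently large top speeds $\bar v$, a deterministic rule is constructed whose range is linear in $\bar v$ up to a polylogarithmic factor. It is safe for any number of agents that start out of each other's range. It tolerates bounded, adversarial errors in the measurements of other agents, and it leaves an agent unconstrained whenever it senses nobody. No rule with these properties has a sublinear range. The rule keeps agents of similar velocity far apart, and some such restriction is unavoidable: accepting tight formations of all sizes requires a range of order $\bar v^2/\bar a$. The construction is asymptotic and does not guarantee arrival at target points.

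## I. INTRODUCTION

A robot that cannot communicate has to see a conflict early enough to resolve it. Consider robots, or 'agents,' with radius $\rho$, acceleration bound $\bar a$ and speed bound $\bar v$. Stopping takes the time $\bar v/\bar a$, whereas sidestepping takes a time of order $\sqrt{\rho/\bar a}$ at any speed. However, a sidestep that avoids one agent may lead into another. The question is whether an arbitrarily large swarm can rely on sidestepping.

### A. Approaches Based on Braking

In CMC [1], every agent has a straight braking trajectory that the others can reconstruct from exact measurements. The remark on limited sensor range in [1] gives a sufficient range of about $\bar v^2/\bar a$, and measurement noise is left open. The extensions to nonlinear dynamics [2], [3] require twice the radius of a set that contains a stopping maneuver. The neighborhood radius of safety barrier certificates [4] is also quadratic in the speed.

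### B. Approaches Based on Swerving

For one vehicle and one obstacle, a range linear in the speed suffices [5]. Fast flight among many static obstacles is studied in [6]. Velocity obstacles [7] and their reciprocal version [8] apply swerving to swarms, but their constraints can become infeasible. No published rule appears to combine a subquadratic range with a guarantee for arbitrarily many agents.

### C. New Contribution

This paper constructs such a rule for free three-dimensional space, called Dispersive Contingency Control (DCC). Let $\Delta t$ be the sampling time, and let $e_{\mathrm p},e_{\mathrm v}$ bound the errors in the measured positions and velocities of other agents. Define

$$T\triangleq\Delta t+\sqrt{\frac{\rho+e_{\mathrm p}}{\bar a}}+\frac{e_{\mathrm v}}{\bar a},\qquad L\triangleq\Big\lceil\ln\frac{\bar v}{\bar aT}\Big\rceil .\tag{1}$$

Under the assumptions of Section III, and for large $L$, DCC needs a range of at most $120\,\bar vTL^{52}$ (Theorem 10). If $e_{\mathrm p}\le\rho$ and $e_{\mathrm v}\le\sqrt{\bar a\rho}$, this is optimal up to a factor $O(L^{52})$ (Proposition 12). No agent has to reproduce another agent's decision, and no information is hidden in the fine digits of a state. Unlike CMC, DCC does not accept tight formations. Among rules that accept them in all sizes, the range of CMC has the optimal order (Proposition 13).

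The following heuristic motivates the construction. After $n$ random velocity kicks, a position is spread over a distance of order $n^{3/2}$. In three dimensions, the agent then meets a given fast trajectory with probability of order $n^{-3}$. The number of mutually invisible groups that can reach this trajectory is of order $n^3$. The two effects cancel, so each group only has to avoid lining up along the path of an agent that it cannot yet see.

DCC enforces this deterministically, using several known ideas. State-dependent contingency trajectories come from [1], and the condition on the kicks is a velocity obstacle [7]. Exponential potentials replace randomness as in [9], [10]. Time slots are selected with polynomial codes [11], [12]. Decisions in a shared slot are handled by a weighted defective coloring, as in distributed rounding [13].

## II. NOTATION

Vectors are bold, and $\|\cdot\|$ is the Euclidean norm. All constants in $O(\cdot)$ are absolute. Throughout Sections III–VI, $L$ exceeds a sufficiently large absolute constant $L_0$.

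## III. SWARM CONTROL PROBLEM WITH LIMITED SENSING

**Assumption 1 (Dynamics).** The agents $m=1,\dots,M$ move in $\mathbb R^3$ without obstacles or disturbances, following $\dot{\mathbf p}=\mathbf v$, $\dot{\mathbf v}=\mathbf a$. Inputs are held for the time $\Delta t$. An input is *admissible* if $\|\mathbf a\|\le\bar a$ and it preserves $\|\mathbf v\|\le\bar v$. Two agents *collide* if their distance is below $2\rho$ at any real time.

**Assumption 2 (Information).** (a) The agents share a clock and a coordinate frame, and each knows its own state exactly. (b) Each agent measures the states of all agents within distance $R$. The errors are arbitrary, subject to the norm bounds $e_{\mathrm p},e_{\mathrm v}$, and may differ between observers. (c) There is no communication.

A *rule* tells each agent, from this information, which admissible inputs it may use.

- It is *non-intrusive* if it permits every admissible input whenever no other agent is within distance $R$.
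- It is *safe* if a permitted input always exists and no collision ever occurs. This must hold for every $M$, every initial state with speeds at most $\bar v$ and pairwise distances above $R$, all measurement errors, and all permitted choices.

For the construction, let $\eta$ be the smallest multiple of $\Delta t$ with $\eta\ge TL^9$. Measure time in units of $\eta$, called *steps*, and length in units of $\bar a\eta^2$. Then $\bar a=1$, $\rho\le1$, and both measurement errors are at most $L^{-9}$. The speed bound $V=\bar v/(\bar a\eta)$ lies in $[e^{L/2},e^L]$, so it exceeds every fixed power of $L$. Fix a prime $q\in[L^9,2L^9]$ and set

$$\tau\triangleq L^{27},\quad N\triangleq L^{16},\quad \varepsilon\triangleq L^{-8},\quad \nu\triangleq\tfrac1{200},\quad H\triangleq\big\lceil\sqrt{V\tau N}\big\rceil,\quad R\triangleq30H^2 .\tag{2}$$

Time is divided into *rounds* of $\tau$ steps. In one round, an agent travels at most $V\tau\le H^2/N$.

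## IV. CONTINGENCY PLAN AND MONITORS

### A. Contingency Plan

Instead of stopping, an agent approaches a nearby reference velocity. Let $\mathbb W$ be a maximal $H/5$-separated subset of the ball $\|\mathbf w\|\le V-H/10$. The *class* of a velocity with $\|\mathbf v\|\le V$ is the nearest point of $\mathbb W$, with ties broken in a fixed order. The set $\mathbb V_{\mathbf w}$ of velocities of class $\mathbf w$ is convex. It contains the open ball of radius $H/10$ around $\mathbf w$ and lies within $3H/10$ of $\mathbf w$. There are $O(V^3/H^3)\le V^2$ classes.

A *block* is a pair $b=(\mathbf w,\mathbf c)$ with $\mathbf w\in\mathbb W$ and $\mathbf c\in\frac{H^2}{50}\mathbb Z^3$. Its *lane* is the moving point $\boldsymbol\lambda_b(t)=\mathbf c+t\mathbf w$. For a state in step $k$, put

$$\mathbf g\triangleq\mathbf v-\mathbf w,\qquad \mathbf z\triangleq\mathbf p-\boldsymbol\lambda_b(k)+(H-\tfrac12)\mathbf g .$$

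The state lies in $b$ if $\mathbf v\in\mathbb V_{\mathbf w}$ and $\mathbf z\in[-\frac{H^2}{100},\frac{H^2}{100})^3$. In each step, every state lies in exactly one block. The contingency feedback is

$$\mathbf a=-\mathbf g/H-\mathbf z/H^2+\boldsymbol\xi,\qquad\|\boldsymbol\xi\|\le\nu ,\tag{3}$$

held for one step. The term $\boldsymbol\xi$ is called a *kick*. The *contingency trajectory* $\boldsymbol\gamma(t)$ of a state is its future position under (3) without kicks.

**Lemma 3 (Contingency plan).** The following hold under (3).

(a) The input is admissible and has norm at most $1/3$. The agent keeps its block and stays within $H^2/3$ of its lane.

(b) After one or more steps, every measurement of the agent lies in its true block. After $H$ or more steps, all velocities within $H/30$ of its own have the same class.

(c) If two states in one block differ by at most $\delta$ in position and in velocity, their contingency trajectories differ by at most $\delta(1+2t)$ after time $t$.

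(d) A kick in step $k$ adds $h(t-k)\boldsymbol\xi$ to the trajectory. The scalar function $h$ is independent of the state. It satisfies $h(0)=0$, $0\le\dot h\le1$ on $[0,H/4]$, and $h(t)\ge t/2$ on $[1,H/4]$.

*Proof.* One step gives

$$\mathbf z^+=(1-\tfrac1H)\mathbf z+\tfrac1H(H^2\boldsymbol\xi),\qquad \mathbf g^+=(1-\tfrac1H)\mathbf g+\tfrac1H(H\boldsymbol\xi-\mathbf z/H).\tag{4}$$

Here $\|H^2\boldsymbol\xi\|\le H^2/200$ and $\|H\boldsymbol\xi-\mathbf z/H\|\le H/40$. By convexity, the block and the speed bound are preserved. The other bounds in (a) follow from $\|\mathbf g\|\le0.3H$ and $\|\mathbf z\|\le0.02H^2$.

After $l\ge1$ steps, $\mathbf z$ is at least $H/200$ from the boundary of its cube. The velocity is at least $(1-(1-1/H)^l)\,3H/40$ from the boundary of $\mathbb V_{\mathbf w}$. Measurement errors change $\mathbf z$ by at most $2HL^{-9}$ and $\mathbf v$ by at most $L^{-9}$. This proves (b).

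For the difference of two unkicked solutions, $\max\{\|\mathbf g\|,\|\mathbf z\|/H\}$ starts below $2\delta$ and does not increase. This proves (c).

Finally, (4) is linear. The response to a unit kick starts with $g=1$, $z=H$ and $h(1)=1/2$. During the next $\lceil H/4\rceil-1$ steps, $g$ decreases by between $0$ and $2/H$ per step, so it stays in $[1/2,1]$. This proves (d). ∎

### B. Monitors

A monitor estimates how many agents of a group are heading for one possible future trajectory.

For each round start $K$ and each block $b^*=(\mathbf w^*,\mathbf c^*)$, fix a maximal $1$-separated set of states in $b^*$ at step $K$. It has $O(H^9)$ elements. Their contingency trajectories $\mathbf y$, restricted to $[K,K+2\tau]$, are the *probes*.

Let $I$ be the largest integer with $2^{I+4}N\tau\le H$. Note that $I\le L$. A *monitor* $\theta$ consists of a probe, a *level* $i\in\{0,\dots,I\}$, and one of the $8^i$ dyadic subcubes $Q$ of $[-V,V)^3$. It watches the blocks $b=(\mathbf w,\mathbf c)$ with

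$$\mathbf w\in Q,\qquad\|\mathbf w-\mathbf w^*\|\ge H,\qquad\|\boldsymbol\lambda_b(K)-\boldsymbol\lambda_{b^*}(K)\|\le H^2 .$$

Write $m\in\theta$ if agent $m$ is in such a block. The *lead* of $\theta$ at a round start $k$ is $n=(K-k)/\tau$. The monitor exists while

$$2^iN\le n+N\le2^{i+1}N ,$$

and it *runs* in a round if it exists at both ends of that round. Thus eight monitors of level $i+1$ expire exactly when one monitor of level $i$ takes over their blocks. The *location* of $\theta$ is $\mathbf r_\theta(t)=\boldsymbol\lambda_{b^*}(K)-(K-t)\mathbf u_Q$, where $\mathbf u_Q$ is the center of $Q$.

**Lemma 4 (Locality).** Every $m\in\theta$ is within $5H^2$ of $\mathbf r_\theta$. For $r\ge1$, at most $r^3V^9$ running monitors are located in any ball of radius $rH^2$.

*Proof.* A watched lane is within $H^2+2^{i+1}N\tau\cdot\sqrt3\,V2^{-i}\le4.5H^2$ of $\mathbf r_\theta$. For the count, there are at most $H$ choices of $K$, which determines the level, and at most $H^3$ choices of $Q$. There are $O(V^3/H^3)$ choices of $\mathbf w^*$, then $O(r^3)$ of $\mathbf c^*$, and $O(H^9)$ of the probe. The product is $O(r^3V^3H^{10})\le r^3V^9$. ∎

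Let $G(\mathbf x,\sigma^2)\triangleq\sigma^{-3}e^{-\|\mathbf x\|^2/(2\sigma^2)}$. For $t\in[K,K+2\tau]$, put

$$\sigma_0^2\triangleq\tau^2N^3,\qquad\sigma_n^2(t)\triangleq\sigma_0^2+\frac{\nu^2}{3}\sum_{l=1}^nh(t-K+l\tau)^2 .$$

Consider a contingency trajectory $\boldsymbol\gamma$ in a watched block, and let $\omega=\|\mathbf w-\mathbf w^*\|$. Its *hazard* at lead $n$ is

$$\phi_n(\boldsymbol\gamma)\triangleq V^{-3}+8^iL^{-5}\omega\sigma_0^2\int_K^{K+2\tau}G\big(\boldsymbol\gamma(t)-\mathbf y(t),\sigma_n^2(t)\big)\,dt .\tag{5}$$

The *load* and the *value* of the monitor are

$$F\triangleq\sum_{m\in\theta}\phi_n(\boldsymbol\gamma_m),\qquad\Psi\triangleq(n+N)\,e^{F-\Theta_i},\qquad\text{where }\ \Theta_i\triangleq1+20L(I-i).\tag{6}$$

A load of at most $\Theta_i$ implies a value of at most $H$.

Now let the monitor run in the round that starts at $k$ with lead $n$. For a kick in step $k+s$, $0\le s<q^2$, abbreviate

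$$\beta\triangleq\frac{L}{\sqrt{n+N}}\le L^{-7},\qquad\phi\triangleq\phi_{n-1}(\boldsymbol\gamma),$$

$$x(\boldsymbol\xi)\triangleq\phi_{n-1}\big(\boldsymbol\gamma+h(\cdot-k-s)\boldsymbol\xi\big)-\phi,\qquad\bar x\triangleq\phi_n(\boldsymbol\gamma)-\phi .$$

**Lemma 5 (Hazard).**

(a) Every hazard is $O(L^{-5})$. At level $0$ and lead $0$, a trajectory that comes within $8\tau$ of the probe has a hazard of at least $e^{-5}L^{-5}$.

(b) Displacing $\boldsymbol\gamma$ by at most $\delta n\tau$ on $[K,K+2\tau]$, where $\delta\le1$, changes $\phi_{n-1}$ by $O(\delta\beta\phi)$. In particular, $x(\boldsymbol\xi)=O(\beta\phi)$.

(c) It holds that $\bar x=O(\beta^2\phi)$. For any orthonormal basis, the mean of $x$ over the six kicks $\pm\nu\mathbf e_1,\pm\nu\mathbf e_2,\pm\nu\mathbf e_3$ is $\bar x+O(L^{-7}\beta^2\phi)$.

*Proof.* All arguments of $h$ are at most $H/4$. By Lemma 3(d), $\sigma_n(t)$ is within constant factors of $\tau(n+N)^{3/2}$. Since $\omega\ge H$, the velocity of $\boldsymbol\gamma-\mathbf y$ has norm at most $1.6\omega$, and its component along $\mathbf w-\mathbf w^*$ is at least $0.4\omega$. So the integral in (5) is $O(\omega^{-1}\tau^{-2}(n+N)^{-3})$, which gives the upper bound in (a). A trajectory that comes within $8\tau$ of the probe stays within $3\sigma_0$ of it on a subinterval of length $\sigma_0/\omega\le\tau$. This gives the lower bound.

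For (b) and (c), fix $t$ and write $\mathbf x=\boldsymbol\gamma(t)-\mathbf y(t)$, $\sigma=\sigma_{n-1}(t)$ and $\ell=n\tau$. Then $\ell/\sigma=O(\beta/L)$. The changes under consideration move $\mathbf x$ by $O(\ell)$ and $\sigma^2$ by $O(\ell^2)$. Throughout this neighborhood, the spatial derivatives of order $r\le4$ satisfy

$$\ell^r|D^rG|=O(\beta^r)\big(G(\mathbf x,\sigma^2)+e^{-L^2/3}\big).\tag{7}$$

Indeed, if $\|\mathbf x\|\le L\sigma$, then $G$ varies by a constant factor and $|D^rG|=O((L/\sigma)^r)G$. Otherwise the Gaussian tail applies. The prefactor and the interval length in (5) are polynomial in $V\le e^L$, so the summand $V^{-3}$ absorbs the term $e^{-L^2/3}$. The case $r=1$ proves (b).

For (c), write $h=h(t-k)$ and $\tilde h=h(t-k-s)$. Averaging over the six kicks changes $G$ by $\frac16\nu^2\tilde h^2\nabla^2G$, up to a fourth-order remainder. Since $\partial G/\partial(\sigma^2)=\frac12\nabla^2G$, passing from $\sigma_{n-1}^2$ to $\sigma_n^2$ changes $G$ by $\frac16\nu^2h^2\nabla^2G$, up to a remainder of the same order. Moreover, $|h^2-\tilde h^2|=O(q^2\ell)=O(L^{-9}\ell^2)$. Now apply (7) with $r=2$ and $r=4$, and integrate. ∎

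## V. DISPERSIVE CONTINGENCY CONTROL (DCC)

### A. Slots, Threats, and Clear Kicks

The first $q^2$ steps of a round are its *slots*. Since $q^L\ge V^2$, each class can be assigned its own polynomial $P$ of degree below $L$ over the integers modulo $q$. The *code* of an agent $m$ of this class is

$$\mathcal C_m\triangleq\{uq+P(u):u=0,\dots,q-1\}.$$

Each code has $q$ slots, and the codes of different classes share fewer than $L$.

The *neighbors* of $m$ are the agents that it measures within distance $11H^2$. A hat marks a quantity that $m$ computes from its own state and the measured states of its neighbors. At the round start $k$, a neighbor $j$ is a *threat* for $m$ if $\|\boldsymbol\gamma_m(t)-\hat{\boldsymbol\gamma}_j(t)\|\le2\tau$ for some $t\in[k,k+2\tau]$. Threats are remembered by their blocks during the round.

A kick of $m$ in step $k'=k+s$ is *clear* if $\|\boldsymbol\xi\|=\nu$ and every threat $j$, measured again in step $k'$, satisfies

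$$\|\boldsymbol\gamma_m(t)+h(t-k')\boldsymbol\xi-\hat{\boldsymbol\gamma}_j(t)\|\ge2\varepsilon(t-k')\qquad\forall\,t\in[k'+1,k+2\tau].\tag{8}$$

An agent is *engaged* in a round if it measures another agent within $20H^2$ at the round start. For a running monitor, $\Psi^s$ denotes the value (6) with lead $n-1$. It counts only the engaged agents, with their contingency trajectories at the beginning of slot $s$. The quantities $\phi_m,x_m,\bar x_m$ are those of Lemma 5 for the trajectory of $m$ at the round start. The dependence of all these symbols, and of $\beta$, on $\theta$ is suppressed.

### B. DCC Algorithm

At each round start, agent $m$ selects one of three cases. Sums extend over running monitors, and ties are broken lexicographically.

> **(1)** If it measures nobody within $25H^2$, it may use any admissible inputs during the round.
>
> **(2)** If it is engaged, it applies (3) throughout the round, with exactly one kick.
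>
> (a) A slot of $\mathcal C_m$ is *eligible* if it is in the code of no threat. The agent chooses an eligible slot $s_m$ that minimizes
> $$\sum_{\theta\ni m}\beta^2\,\hat\Psi^0\,\phi_m\sum_{j\in\theta,\ j\ne m,\ s_m\in\mathcal C_j}\hat\phi_j .\tag{9}$$
> (b) In slot $s_m$, it applies a clear kick that minimizes
> $$\sum_{\theta\ni m}\hat\Psi^{s_m}\,x_m(\boldsymbol\xi).\tag{10}$$
>
> **(3)** Otherwise it applies (3) without kicks, unless it has its turn. In its turn, it may use any admissible inputs that end the round in its present block or in an available block.

A block is *available* if its lane is more than $21H^2$ from the lane of every block of the same class that another sensed agent may occupy, given the error bounds. For the turns, divide space into cubes of side $10H^2$ and color them by their indices modulo $4$. The $64$ colors take turns cyclically, one per round.

## VI. SYSTEM-THEORETICAL ANALYSIS

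Lemmas 6 and 8 concern rounds in which the algorithm can be executed. Theorem 10 shows that this includes all rounds.

**Lemma 6 (Separation).** At every round start $k$:

(a) The lanes of two agents of the same class are more than $21H^2$ apart.

(b) Two agents within distance $12H^2$ have different classes and a relative speed of at least $H/30$. Both are engaged, and they identify each other's blocks correctly throughout the round.

*Proof.* Claim (a) holds initially. Consider one round and one pair. If their distance exceeds $24H^2$, their lanes end more than $23H^2$ apart. Otherwise neither is in case (1). At most one of them is in case (3) and has its turn, because a cube holds at most one such agent, and cubes of equal color are at least $30H^2$ apart. So either both keep their blocks, or one keeps its block and the other moves to an available one. This preserves (a).

In (b), the classes differ by (a). Both agents are engaged in the present and the previous round, so Lemma 3(b) gives the identification. Suppose their relative speed is below $H/30$. Their relative acceleration is at most $2$, so their distance was below $17H^2$ during the preceding $2H$ steps. In particular, $k>2H$, and both have followed (3) for at least $H$ steps. By Lemma 3(b) they have the same class, a contradiction. ∎

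By Lemmas 4 and 6, the agents in one monitor are neighbors of each other and have distinct classes.

**Lemma 7 (Feasibility).** Suppose all level-$0$ monitors that expire at $k$ have a load of at most $\Theta_0+19L$. Then, in the round starting at $k$, every engaged agent has at least $q/2$ eligible slots. In its slot, there is an orthonormal basis for which all six kicks $\pm\nu\mathbf e_1,\pm\nu\mathbf e_2,\pm\nu\mathbf e_3$ are clear.

*Proof.* Fix an engaged agent $m$. By Lemma 3(c), some probe of its block with $K=k$ stays within $5\tau$ of $\boldsymbol\gamma_m$. The true trajectory of a threat comes within $3\tau$ of $\boldsymbol\gamma_m$, and hence within $8\tau$ of this probe. At time $k$, the threat is within $4V\tau+3\tau\le H^2/3$ of $m$, so their lanes are within $H^2$.

The threats have distinct classes, and only $O(1)$ classes lie within $H$ of the class of $m$. All other threats belong to the level-$0$ monitor of the probe, whose load is $O(L^2)$. By Lemma 5(a), there are $O(L^7)$ threats. They exclude $O(L^8)\le q/2$ slots.

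Fix a threat $j$, and let $\mathbf d=\boldsymbol\gamma_m-\hat{\boldsymbol\gamma}_j$ on $[k',k+2\tau]$. Then $\|\ddot{\mathbf d}\|\le1$. By Lemma 6(b), the component of $\dot{\mathbf d}$ in one fixed direction stays above $H/40$. If some kick violates (8) at time $t$, then $\|\mathbf d(t)\|\le\tau$. So all such times lie within $80\tau/H$ of one of them, $t_0$.

Choose a unit vector $\mathbf n$ orthogonal to $\mathbf d(t_0)$ and $\dot{\mathbf d}(t_0)$. At these times, $|\mathbf n^{\mathrm T}\mathbf d(t)|\le(80\tau/H)^2\le\varepsilon$. With $h(t-k')\ge(t-k')/2$, every violating kick therefore satisfies $|\mathbf n^{\mathrm T}\boldsymbol\xi|<6\varepsilon$.

This band covers the fraction $6\varepsilon/\nu$ of the sphere of kicks. All threats together cover a fraction $O(L^{-1})<1/6$. The six kicks of a uniformly random orthonormal basis thus avoid all bands with positive probability. ∎

The clear kicks form a compact set, so the minimum in (10) is attained.

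**Lemma 8 (Collision avoidance).** No collision occurs as long as the algorithm can be executed.

*Proof.* An agent that is not engaged in a round stays more than $19H^2$ from all others during that round and the next. Consider two agents engaged in the round starting at $k$. The claim is that, after both kicks, their contingency trajectories have a distance of at least

$$\varepsilon(t-k-q^2)\qquad\forall\,t\in[k+q^2,k+2\tau].\tag{11}$$

If their trajectories at the round start stay more than $\tau$ apart on $[k,k+2\tau]$, the kicks leave a distance of at least $\tau-4\nu\tau$. Otherwise the agents are threats for each other, and so they kick in different slots. The later kick satisfies (8). By Lemma 3(c), the estimation error in (8) is at most $3L^{-9}(t-k')\le\varepsilon(t-k')$. This proves (11).

On $[k+2q^2,k+\tau]$, the agents follow these trajectories, and (11) is at least $\varepsilon q^2\ge2$. On $[k,k+2q^2]$, it may be assumed that both were engaged in the previous round. There, (11) provides a distance of at least $\varepsilon\tau/2=L^{19}/2$. The new kicks reduce it by at most $4\nu q^2\le L^{18}$. ∎

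It remains to keep the loads small. The next lemma shows that the total value of the monitors decays locally, despite measurement errors and simultaneous kicks. For a running monitor, let $\Psi^-$ be its value at the round start $k$, and let $\Psi^+\triangleq\Psi^{q^2}$. For a point $\mathbf r_0$, define the weights

$$\chi_\theta\triangleq\exp\big(-\|\mathbf r_\theta(k)-\mathbf r_0\|/V^3\big).$$

Lemma 4 and $H^2\ge V$ give $\sum_\theta\chi_\theta\le V^{16}$.

**Lemma 9 (Dissipation).** In the setting of Lemma 7, suppose all running monitors also have a load of at most $\Theta_0+19L$ at $k$. Then, for every $\mathbf r_0$,

$$\Big(1+\frac1H\Big)\sum_\theta\chi_\theta\Psi^+\le\sum_\theta\chi_\theta\Psi^- .$$

*Proof.* Sums over $m$ extend over engaged agents, and $x_m$ is evaluated at the applied kick.

*One monitor.* By Lemma 5, $\sum_m\phi_m=O(L^2)$ and $\sum_m|x_m|=O(L^2\beta)$. So $\Psi^s=\Psi^0(1+O(L^2\beta))$ for all $s$. Let $X_s$ be the sum of the $x_m$ with $s_m=s$. Then

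$$\Psi^{s+1}=\Psi^se^{X_s}\le\Psi^s(1+X_s+X_s^2).$$

Since $\ln\frac{n+N}{n+N-1}\ge\frac1{n+N}=L^{-2}\beta^2$, definition (6) gives

$$\Psi^-\ge\Psi^0\Big(1+L^{-2}\beta^2+\sum_m\bar x_m\Big).$$

Replacing each $\Psi^0\bar x_m$ by $\Psi^{s_m}\bar x_m$ costs $O(L^4\beta^3)\Psi^0=O(L^{-3}\beta^2)\Psi^0$ in total. Hence

$$\Psi^+-\Psi^-\le\sum_m\Psi^{s_m}(x_m-\bar x_m)+2\Psi^0\sum_sX_s^2-\big(L^{-2}-O(L^{-3})\big)\beta^2\Psi^0 .\tag{12}$$

Multiply by $\chi_\theta$, sum over $\theta$, and put $E\triangleq\sum_\theta\chi_\theta\beta^2\Psi^0$. The first two terms of (12) are bounded next.

*Choice of the kicks.* The minimum of (10) is at most its mean over the six clear kicks. By Lemmas 3(c) and 5(b), measurement errors change each hazard by a factor $1+O(L^{-9}\beta)$. Thus $\hat\Psi^s=\Psi^s(1+O(L^{-7}\beta))$, and Lemma 5(c) yields

$$\sum_{\theta\ni m}\hat\Psi^{s_m}(x_m-\bar x_m)\le O(L^{-7})\sum_{\theta\ni m}\beta^2\Psi^0\phi_m .$$

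By Lemma 4, the weights of all $\theta\ni m$ equal a common number up to a factor $1+O(H^2/V^3)$. This is $1+O(L^{-7}\beta)$, because $\beta\ge H^{-1/2}$. Since $x_m-\bar x_m=O(\beta\phi_m)$, the last inequality stays valid when the hats are removed and $\chi_\theta$ is inserted on both sides. Summation over $m$ bounds the first term by $O(L^{-5})E$.

*Choice of the slots.* By Lemma 5(b),

$$\sum_sX_s^2=O(\beta^2)\sum_m\phi_m\sum_{j:\,s_j=s_m}\phi_j .$$

The terms with $j=m$ contribute $O(L^{-3})E$, since $\phi_m=O(L^{-5})$. For $j\ne m$, the equality $s_j=s_m$ implies $s_m\in\mathcal C_j$, so these terms are controlled by (9). Each $\mathcal C_j$ contains fewer than $L$ of the at least $q/2$ eligible slots. By averaging, the minimum of (9) is at most

$$\frac{2L}{q}\,O(L^2)\sum_{\theta\ni m}\beta^2\Psi^0\phi_m .$$

All terms of (9) are nonnegative, so hats and weights cost only constant factors. Summation over $m$ gives $O(L^{-4})E$.

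Altogether, $\sum_\theta\chi_\theta(\Psi^+-\Psi^-)\le-\frac12L^{-2}E$. The claim follows from $L^{-2}\beta^2\ge4/H$ and $\Psi^+\le2\Psi^0$. ∎

**Theorem 10 (Nearly linear sensor range).** Let Assumptions 1 and 2 hold, and let $T,L$ be given by (1) with $L\ge L_0$. Then DCC is safe and non-intrusive. In the original units, its range satisfies

$$R\le120\,\bar v\,T\,L^{52}.$$

*Proof.* Let $S_k\triangleq\sum_\theta\chi_\theta\Psi^-$, taken over the monitors that run in the round starting at $k$. Two statements are proved by induction over the rounds:

(i) $S_k\le2H^2V^{16}$ for every $\mathbf r_0$.

(ii) Every monitor of level $i$ that expires at $k$ has a load of at most $\Theta_i+19L$.

At $k=0$, each monitor holds at most one agent. Its load is then at most $1$ and its value at most $H$, so both statements hold.

Assume them at $k$. The choice $\mathbf r_0=\mathbf r_\theta(k)$ gives $\Psi^-\le V^{18}$, so each running monitor has a load of at most $\Theta_i+18L$. By Lemma 7, the round can be executed. By Lemma 9, $\Psi^+\le V^{18}$.

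Consider a running monitor at time $k+\tau$. If it holds only agents that were engaged in the round, its value is $\Psi^+$. Otherwise it holds an agent that is more than $19H^2$ from all others. That agent is then alone in it, and the value is at most $H$. In both cases the value is at most $\Psi^++H\le e^{19L}$, which gives (ii).

Next consider a monitor that is created at $k+\tau$. If $i=I$, its cube has a side of at most $64H$. So it holds $O(1)$ agents, and its load is at most $1=\Theta_I$. If $i<I$, it takes over at most $V^2$ agents from eight expiring monitors. Because of the factor $8^i$ in (5), its load is at most the *mean* of their loads plus $V^{-1}$. This is at most $\Theta_{i+1}+20L=\Theta_i$. Every new monitor thus has a value of at most $H$.

The locations move by at most $2V\tau$ per round, so the weights grow by at most the factor $1+1/V$. Lemma 9 now gives

$$S_{k+\tau}\le\frac{1+1/V}{1+1/H}\,S_k+HV^{16}\le\Big(1-\frac1{2H}\Big)S_k+HV^{16},$$

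which proves (i). Hence the algorithm is recursively feasible, and Lemma 8 shows that it is safe.

If an agent has nobody within $30H^2$ at some instant, it measured nobody within $25H^2$ at the start of that round. So DCC is non-intrusive. Finally, $R\le60V\tau N$ in the scaled units. In the original units this is $60\,\bar v\eta L^{43}$, and $\eta\le2TL^9$. ∎

**Remark 11 (Duration of encounters).** (a) While an agent is engaged, it keeps its class, so its velocity changes by less than $H$. (b) Two engaged agents cannot hold each other in this mode permanently. If one measures the other within $20H^2$, their classes differ by Lemma 6(a). Their lanes then have a relative speed of at least $H/5$, and they separate within $O(H)$ steps if both stay engaged. In the original units, these bounds are $O(\sqrt{\bar aR})$ and $O(\sqrt{R/\bar a})$.

## VII. LOWER-BOUND EXAMPLES

Both examples use the original units. They remain valid with exact measurements and with communication between the agents.

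### A. Head-on Encounter

The first example is the sidestep argument of [5], applied to two agents.

**Proposition 12 (Two agents).** Every safe, non-intrusive rule has $R\ge2\bar v\big(\Delta t+\sqrt{2\rho/\bar a}\big)$.

*Proof.* Otherwise choose a distance $d$ strictly between $R$ and this bound. Start two agents at distance $d$, heading for each other at speed $\bar v$. Both may coast during the first sampling interval. At time $t=d/(2\bar v)$, each is within $\frac12\bar a\max\{0,t-\Delta t\}^2<\rho$ of the midpoint, so they collide. ∎

### B. Converging Formations

A *tight formation* of width $D=2\rho n$ consists of $n^3$ agents with a common velocity, placed on an axis-parallel cubic grid with spacing $2\rho$. A rule *accepts* this width if it avoids collisions from every initial state made of such formations at mutual distances above $R$. The formations are allowed to break up. These states are feasible for CMC with its own range, because agents with equal velocities have parallel braking trajectories.

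**Proposition 13 (Formations).** Let $D^*\triangleq\bar v^2/(50\bar a)$. A rule that accepts a width $D\le D^*$ has

$$R\ge\sqrt{DD^*}=\bar v\sqrt{D/(50\bar a)} .$$

A rule that accepts all widths has $R\ge D^*-2\rho$.

*Proof.* Let $t=\sqrt{2D/\bar a}$. For each of the $125$ velocities $\mathbf u\in\frac{\bar v}{5}\{-2,\dots,2\}^3$, center one formation with this velocity at $-t\mathbf u$. Their mutual distances are at least

$$\bar vt/5-D=2\sqrt{DD^*}-D\ge\sqrt{DD^*}.$$

By time $t$, each agent has deviated by at most $D$ from straight motion. So all spheres lie in one cube of side $4D$. Their total volume is $125\frac\pi6D^3>64D^3$, and a collision is unavoidable. Hence the formations cannot all have been out of each other's range. For the second claim, take the largest width $D\le D^*$; if there is none, the claim is trivial. ∎

### C. Discussion

With exact measurements, the first bound of Proposition 13 is also attained up to a polylogarithmic factor, provided that $\Delta t\le\sqrt{D/\bar a}$ and $D^*/D$ is large. To see this, apply DCC to the centers of the formations, as agents of radius $2D$, and use (3) without kicks in cases (1) and (3). Different formations remain more than $2D$ apart, so they can be told apart. With a range increased by $4D$, all members of a formation compute the same input. For formations of a known size, the optimal range thus grows with the sixth root of the number of members, until it reaches the order of the braking distance.

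DCC is not a practical replacement for CMC. The constant $L_0$ is very large, the exponent $52$ has not been optimized, and the selection of kicks is not a convex problem. DCC also restricts an engaged agent far more than CMC does.

## VIII. CONCLUSION

In free three-dimensional space, with a common clock and frame and exact knowledge of the own state, communicationless collision avoidance does not require sensing over a braking distance. For agents that start out of each other's range, the optimal range is linear in the top speed up to a polylogarithmic factor. This holds for any number of agents and under bounded measurement errors. The quadratic range of CMC is necessary if arbitrarily large tight formations are to be accepted.

It remains open whether any logarithmic factor is needed. The planar case is not covered either, since there the spreading by $n^{3/2}$ does not compensate for $n^2$ groups.
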